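\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[T1]{fontenc}
\usepackage[a4paper,scale={0.74,0.78}]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
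\numberwithin{equation}{section}

\title[Which jump processes are noise-free observations?]
{Which jump processes are noise-free observations of a pure jump Markov process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all possible laws of the noise-free observation $Y_t=h(X_t)$ of a time-homogeneous, non-explosive pure jump Markov process $X$ on a complete and separable metric space. For bounded jump rates the answer is a positivity condition on Taylor coefficients. Our main result concerns rates that are finite but possibly unbounded. A non-explosive step process has this form if and only if its first $n$ sojourn times, given the later ones and the visited values, have conditional densities that are lower semicontinuous, consistent in $n$, and bounded below by multiples of products of gamma densities whose parameters do not depend on $n$. If $Y$ takes countably many values, a countable Markov chain suffices. As an application, a linear Hawkes process with positive baseline, integrable kernel and empty past is exactly a function of a countable Markov chain if and only if its kernel has a lower semicontinuous version. Every Cox process whose intensity is stationary, continuous and positive, and satisfies a moment condition, is also such a function. In general these chains are not stationary.
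\end{abstract}

\maketitle

\noindent\textbf{Keywords:} noise-free observation, stochastic realization, pure jump processes, hidden Markov models, Hawkes processes, Cox processes.

\noindent\textbf{AMS 2020:} 60J76, 60J27, 60G55, 93E11

\section{Introduction}\label{sec:intro}

The subject of this paper is the model of noise-free observation studied by Calvia in \cite{calvia}, taken here without control. It consists of two processes. The \emph{unobserved process} $X$ is a time-homogeneous pure jump Markov process on a complete and separable metric space $I$, with rate transition measure $\lambda$. The \emph{observed process} is
\begin{equation}\label{eq:model}
Y_t=h(X_t),\qquad t\ge0,
\end{equation}
where $h$ is a measurable map into another such space $O$. In \cite{calvia} the triple $(I,\lambda,h)$ is given, the filtering process is computed, and the law of $Y$ is expressed through it. We ask the converse question. \emph{Given only the law of a jump process $Y$, does it come from a model of the form \eqref{eq:model}?} If it does, we call $Y$ \emph{realizable}.

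In discrete time there is nothing to ask, because the past of $Y$ can serve as the hidden state. In continuous time the past includes the time elapsed since the last jump. This quantity moves continuously, so a pure jump process cannot store it. The question is therefore how much dependence on time can be produced \emph{exactly} by exponential clocks.

Our results are the following. When the jump rates are bounded, as in \cite{calvia}, uniformization gives a short answer (Theorem~\ref{th:bounded}). The class is rigid: the joint densities of the sojourn times are entire functions, and the law of $Y$ on any initial time interval determines the whole law.

The main result, Theorem~\ref{th:main}, treats all non-explosive pure jump processes, and here the rigidity disappears. What matters is the conditional density $p_n$ of the first $n$ sojourn times, given all the later ones and the sequence of visited values. The process $Y$ is realizable if and only if these densities can be chosen lower semicontinuous, pointwise consistent in $n$, and such that
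\[
p_n(s_1,\dots,s_n)\ge c_n\prod_{i=1}^n\bigl(s_ie^{-s_i}\bigr)^{\kappa_i},
\]
with random $c_n>0$ and random exponents $\kappa_i$ that do not depend on $n$. If $O$ is countable, $I$ can be taken countable. We also identify the total variation closure of the realizable laws (Proposition~\ref{prop:closure}).

The criterion can be checked on standard models. A linear Hawkes process with positive baseline, integrable kernel and empty past is a function of a countable Markov chain precisely when the kernel has a lower semicontinuous version (Theorem~\ref{th:hawkes}). The kernel may be the indicator of an interval, have a power tail, or be unbounded. If such a kernel has mass less than one and a finite first moment, the event times are even produced by a positive recurrent chain (Proposition~\ref{prop:recurrent}). Cox processes with a stationary, continuous and positive intensity are realizable under a moment condition (Theorem~\ref{th:cox}). On the other hand, the law of the Poisson process with intensity $2+\cos2\pi t$ is singular to every realizable law (Example~\ref{ex:periodic}).

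Functions of finite Markov chains in discrete time have been studied since \cite{blackwell} and were characterized by Heller \cite{heller}. In continuous time, O'Cinneide \cite{ocinneide} characterized the law of one absorption time of a finite chain, and the filtering theory of \eqref{eq:model} for finite $I$ is in \cite{confortola}. Absorption times with infinitely many phases appear in \cite{shanthikumar,rojas}. For a single sojourn, the class in Theorem~\ref{th:bounded} is essentially that of \cite{shanthikumar}. For whole processes, Asmussen and Koole \cite{asmussen} proved that Markovian arrival streams are weakly dense among marked point processes, which does not say which laws are attained. Exact Markov descriptions of Hawkes processes are known for special kernels: by a piecewise deterministic process for sums of Erlang kernels \cite{duarte}, and by a hidden continuous-state branching process for the exponential kernel \cite{hawkescox}.

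The work closest to ours is Kingman's solution of the Markov characterization problem \cite{kingman71,kingman72}. He showed that the diagonal transition functions of countable chains are the standard $p$-functions whose canonical measure has a lower semicontinuous density on $(0,\infty)$ which either vanishes identically, or is positive with an exponential lower bound at infinity. The idea that semicontinuity and a lower bound are the right conditions is his. His setting is regenerative, so only one duration has to be represented at a time. Ours has infinitely many durations with arbitrary dependence, and we know of no earlier characterization in this generality. Conditions on finite-dimensional marginals are not enough (Example~\ref{ex:periodic}). Nor is it enough to impose conditions of Kingman's type on each $p_n$ separately (Examples~\ref{ex:exponents} and~\ref{ex:consistency}).

Our proof repeatedly subtracts Bernstein polynomials from a density, a device also found in the Bernoulli factory of Keane and O'Brien \cite{keane}. The new step, Lemma~\ref{lemma:extraction}, performs one subtraction in all the variables at once, by a projective limit argument of Mittag-Leffler type.

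Section~\ref{sec:problem} formulates the problem and settles the case of bounded rates. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:applications} applies it to Hawkes and Cox processes. An approximation lemma is proved in Appendix~\ref{app}.

\subsection{Notation}
We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. Complete and separable metric spaces are called Polish, and $\cB(\cdot)$ denotes the Borel $\sigma$-algebra. We put $m(g)=\int g\,\dd m$, and $\|\cdot\|_{TV}$ is the total variation norm. Densities and lower semicontinuous (l.s.c.) functions may take the value $+\infty$. Probability spaces are complete, and their sub-$\sigma$-algebras contain all null sets.

A random function on a Polish space $K$ is called $\cG$-measurable if it is $\cG\otimes\cB(K)$-measurable. We use the \emph{projection theorem} \cite[Prop.~8.4.4]{cohn}: for any measurable space $(A,\mathcal A)$, the projection on $A$ of a set in $\mathcal A\otimes\cB(K)$ belongs to the completion of $\mathcal A$ under every finite measure.

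\section{The realization problem}\label{sec:problem}

\subsection{Formulation}
Fix a Polish space $O$. A \emph{step process} is an $O$-valued process $Y$ whose paths are right-continuous and piecewise constant, with finitely many jumps on bounded intervals. Let $\tau_0=0$, let $\tau_1,\tau_2,\dots$ be the jump times, and let $N\le\infty$ be the number of finite ones. Put $\eta_0=Y_0$ and
\[
\eta_n=Y_{\tau_n},\qquad S_n=\tau_n-\tau_{n-1},\qquad 1\le n\le N .
\]
For $n>N$ we set $\eta_n=\partial$, an isolated extra point, and we let the $S_n$ be standard exponential variables, independent of each other and of $Y$. Thus $(\eta,S)$ takes values in $E\times(0,\infty)^{\N}$, where $E=(O\cup\{\partial\})^{\N_0}$, and $\sum_nS_n=\infty$ a.s. The laws of $Y$ and of $(\eta,S)$ determine each other.

\begin{definition}
A step process $Y$ is \emph{realizable} if it has the law of $h(X)$, where $X$ is a time-homogeneous, non-explosive pure jump Markov process on a Polish space $I$, with jump rates $\lambda(x)=\lambda(x,I)<\infty$, and $h\colon I\to O$ is measurable. The initial law of $X$ is arbitrary.
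\end{definition}

Let $\cW$ be the countable set of finite non-empty words $w=(w^1,\dots,w^l)$ of positive integers. Let $e_w$ be the density of a sum of independent exponential variables with rates $w^1,\dots,w^l$. It is continuous on $(0,\infty)$, and at least a positive multiple of $s^{l-1}e^{-s\max_jw^j}$. Hence
\begin{equation}\label{eq:lowerew}
\inf_{s>0}\frac{e_w(s)}{(se^{-s})^{\kappa(w)}}>0,\qquad \kappa(w)\coloneqq l+\max_jw^j .
\end{equation}
We call a finite measure on $E\times(0,\infty)^{\N}$ a \emph{mixture} if it has the form
\begin{equation}\label{eq:mixture}
\int_{E\times\cW^{\N}}\delta_y\otimes\bigotimes_{i\in\N}e_{w_i}(s_i)\,\dd s_i\ \Pi(\dd y\,\dd w)
\end{equation}
for a finite measure $\Pi$. A countable sum of mixtures with finite total mass is a mixture.

\begin{lemma}\label{lemma:mixture}
A step process is realizable if and only if the law of $(\eta,S)$ is a mixture. In that case, if $O$ is countable, $I$ can be taken countable.
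\end{lemma}

\begin{proof}
Let $Y=h(X)$. The jump chain $(\xi_j)$ of $X$ determines $\eta$. Given this chain, the $S_i$ with $i\le N$ are sums, over disjoint finite blocks, of independent exponential variables with positive rates $\lambda(\xi_j)$. An exponential variable of rate $a$ is a geometric sum of exponential variables of rate $\lceil a\rceil$. Conditioning also on these geometric numbers gives \eqref{eq:mixture}, with $w_i=(1)$ for $i>N$.

Conversely, assume \eqref{eq:mixture}. Let $I$ consist of the points
\[
x=(y_0,y_1,w_1,\dots,y_{n+1},w_{n+1};j),\qquad n\in\N_0,
\]
where $y_0,\dots,y_n\in O$, $y_{n+1}\in O\cup\{\partial\}$, $w_i\in\cW$, and $j$ is a position in the word $w_{n+1}$. This is a countable disjoint union of Polish spaces, and it is countable if $O$ is. Put $h(x)=y_n$.

If $y_{n+1}=\partial$, the state $x$ is absorbing. Otherwise it is left at rate $w_{n+1}^j$. If $j$ is not the last position, the jump replaces $j$ by $j+1$. If it is the last one, the jump appends a pair $(y_{n+2},w_{n+2})$, drawn from its conditional law under $\Pi$ given the listed coordinates, and resets $j$ to $1$. Start with $j=1$ and with $(y_0,y_1,w_1)$ distributed as under $\Pi$.

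Then $h(X)$ visits the values $y_0,y_1,\dots$, and its finite sojourn times are conditionally independent with densities $e_{w_1},e_{w_2},\dots$. So it has the law of $Y$. Each sojourn of $h(X)$ contains finitely many jumps of $X$, and $Y$ does not explode. Hence $X$ does not explode.
\end{proof}

\subsection{Bounded jump rates}
We first answer the question under the standing assumption of \cite{calvia}.

\begin{theorem}\label{th:bounded}
Let $\Lambda>0$. A step process is realizable with $\sup_x\lambda(x)\le\Lambda$ if and only if, for all $n\in\N_0$ and $B\in\cB(O^{n+1})$, there are numbers $c_k(B)\ge0$, $k\in\N_0^{n+1}$, such that for all $s_{n+1}\ge0$
\begin{multline}\label{eq:series}
\bbP\bigl((\eta_0,\dots,\eta_n)\in B,\ S_1\in\dd s_1,\dots,S_n\in\dd s_n,\ \tau_{n+1}>\tau_n+s_{n+1}\bigr)\\
=\Lambda^n\sum_kc_k(B)\prod_{i=1}^{n+1}e^{-\Lambda s_i}\frac{(\Lambda s_i)^{k_i}}{k_i!}\ \dd s_1\cdots\dd s_n .
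\end{multline}
\end{theorem}

\begin{proof}
Suppose that the rates are at most $\Lambda$. By uniformization, $Y$ has the law of $(Z_{M_t})_{t\ge0}$, where $Z$ is a random sequence in $O$ and $M$ is an independent Poisson process of rate $\Lambda$. Any such process satisfies \eqref{eq:series} with the following coefficients. If $m=n+\sum_ik_i$, then $c_k(B)$ is the probability that $(Z_0,\dots,Z_m)$ consists of $n+1$ maximal constant runs, of lengths $k_i+1$, whose values form a point of $B$.

Conversely, assume \eqref{eq:series}. The power series have non-negative coefficients and are finite almost everywhere, so they converge everywhere. By uniqueness of the coefficients, each $c_k$ is a measure, carried by the sequences with distinct consecutive entries, and $c_{(0)}(O)=1$. Minus the derivative in $s_{n+1}$ of the density in \eqref{eq:series} equals the density for $n+1$ and $B\times O$, taken at $s_{n+2}=0$. Comparing coefficients gives
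\[
c_{(k,l)}(B)=c_{(k,l+1)}(B)+c_{(k,l,0)}(B\times O),\qquad k\in\N_0^n,\ l\in\N_0 .
\]
Use the description by runs to define measures on the spaces $O^{m+1}$. The last identity says that they are consistent, since a new letter either prolongs the last run or begins another one. So they are the marginals of a sequence $Z$. Take an independent Poisson process $M$ of rate $\Lambda$. Then $X_t=(Z_0,\dots,Z_{M_t})$ is a pure jump Markov process with constant rate $\Lambda$. Its last entry satisfies \eqref{eq:series} with the given coefficients, so it has the law of $Y$.
\end{proof}

\begin{rem}
The coefficients in \eqref{eq:series} can be read off near the origin. Thus, among processes realizable with bounded rates, the law on $[0,\epsilon]$ determines the whole law.
\end{rem}

\section{Characterization of the observed process}\label{sec:main}

From now on no bound is imposed on the jump rates.

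\subsection{Regular conditional densities}
A \emph{backward history} of $Y$ is a sequence of $\sigma$-algebras $(\cG_n)_{n\in\N_0}$ such that $\eta$ is measurable with respect to each of them and
\[
\cG_n=\sigma(S_{n+1})\vee\cG_{n+1},\qquad n\in\N_0 .
\]
The \emph{natural} backward history is $\cG_n=\sigma(\eta,S_{n+1},S_{n+2},\dots)$. A larger one will be convenient for Cox processes.

\begin{definition}\label{def:regular}
A backward history is \emph{regular} if there are $\cG_n$-measurable conditional densities $p_n$ of $(S_1,\dots,S_n)$ given $\cG_n$, and $\N$-valued random variables $\kappa_1,\kappa_2,\dots$, such that almost surely, for all $n\in\N$:
\begin{enumerate}[(C1)]
\item $p_n$ is l.s.c.\ on $(0,\infty)^n$;
\item there is $c\in(0,\infty)$ such that $p_{n+1}(s,S_{n+1})=c\,p_n(s)$ for \emph{every} $s\in(0,\infty)^n$;
\item there is $c>0$ such that $p_n(s)\ge c\prod_{i=1}^n(s_ie^{-s_i})^{\kappa_i}$ for every $s\in(0,\infty)^n$.
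\end{enumerate}
The constants may depend on $n$ and $\omega$.
\end{definition}

\begin{rem}\label{rem:conditions}
For any choice of the densities, the identity in (C2) holds for almost every $s$. So (C2) is automatic when the $p_n$ are continuous. Also, a lower bound $c\prod_ie^{-a_is_i}$ implies the one in (C3) for any integers $\kappa_i>a_i\ge0$.
\end{rem}

\begin{proposition}\label{prop:necessity}
If $Y$ is realizable, its natural backward history is regular.
\end{proposition}

\begin{proof}
By Lemma~\ref{lemma:mixture}, on an extension of the probability space there are random words $W_i$ such that, given $(\eta,W)$, the $S_i$ are independent with densities $e_{W_i}$. For $w\in\cW^n$ let $\nu_n(w)=\bbP((W_1,\dots,W_n)=w\mid\cG_n)$. Then
\[
p_n(s)=\sum_{w\in\cW^n}\nu_n(w)\prod_{i=1}^ne_{w_i}(s_i)
\]
is a conditional density of $(S_1,\dots,S_n)$ given $\cG_n$. It is a countable sum of non-negative continuous functions, so (C1) holds. Since $\nu_n(W_1,\dots,W_n)>0$ a.s., \eqref{eq:lowerew} gives (C3) with $\kappa_i=\kappa(W_i)$. By Bayes' formula,
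\[
\sum_{w'\in\cW}\nu_{n+1}(w,w')\,e_{w'}(S_{n+1})=c\,\nu_n(w),\qquad w\in\cW^n .
\]
Here $c$ is the conditional density of $S_{n+1}$ given $\cG_{n+1}$, evaluated at $S_{n+1}$, so $0<c<\infty$ a.s. This gives (C2).

It remains to choose the exponents on the original space. For $k\in\N^{\N}$ let $B_k$ be the event that (C3) holds for all $n$ with exponents $k_i$. It belongs to $\cG_0$ by the projection theorem. As $se^{-s}<1$, it contains $\{\kappa(W_i)\le k_i\text{ for all }i\}$ up to a null set, and so $\sup_k\bbP(B_k)=1$. Take sequences $k^1,k^2,\dots$ with $\bbP(B_{k^l})\to1$, and let $\kappa$ be the first $k^l$ for which $B_{k^l}$ occurs.
\end{proof}

\subsection{The realization theorem}
To prove the converse we work at first under the following Assumption. It will be removed in the proof of Theorem~\ref{th:main}.

\begin{assumption}\label{ass:deterministic}
The backward history $(\cG_n)$ is regular, with deterministic exponents $\kappa_i=k_i$.
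\end{assumption}

Let $K=[0,\infty]$, a compact space. Let $m_i$ be the probability measure on $K$ whose density $\rho_i(s)$ is proportional to $[e^{-s}(1-e^{-s})]^{k_i+1}$, and let $m^n=m_1\otimes\dots\otimes m_n$. Put $f_0=1$ and
\[
f_n(s)=\frac{p_n(s)}{\rho_1(s_1)\cdots\rho_n(s_n)}\quad\text{on }(0,\infty)^n,
\qquad f_n=+\infty\quad\text{on the rest of }K^n .
\]
By (C3) and $1-e^{-s}\le s$, the function $f_n$ is at least a positive multiple of $\prod_i[e^{-s_i}(1-e^{-s_i})]^{-1}$, which tends to infinity at the boundary. So $f_n$ is l.s.c.\ and strictly positive on all of $K^n$.

The conditional density of $S_{n+1}$ given $\cG_{n+1}$, with respect to $m_{n+1}$, is
\[
g_n(t)=\int_{K^n}f_{n+1}(x,t)\,m^n(\dd x),\qquad n\in\N_0,
\]
where $K^0$ is a single point. It is strictly positive and almost everywhere finite. Let $\gamma_n=g_n(S_{n+1})\in(0,\infty)$. For every non-negative $\cG_{n+1}$-measurable random function $\Phi$ on $K$,
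\begin{equation}\label{eq:basic}
\bbE\bigl[\gamma_n^{-1}\Phi(S_{n+1})\bigm|\cG_{n+1}\bigr]=m_{n+1}(\Phi).
\end{equation}

\begin{definition}
A \emph{positive system} is a sequence $r=(r_n)_{n\in\N_0}$ of $\cG_n$-measurable random functions $r_n\colon K^n\to(0,\infty]$, almost surely l.s.c., such that $\bbE r_0<\infty$ and almost surely
\begin{equation}\label{eq:system}
r_{n+1}(x,S_{n+1})=\gamma_n\,r_n(x),\qquad x\in K^n,\ n\in\N_0 .
\end{equation}
\end{definition}

The sequence $(f_n)$ is a positive system. Indeed, (C2) gives proportionality in \eqref{eq:system}, and integration in $x$ identifies the constant. The next Lemma removes a fixed fraction of any positive system, in the form of a mixture, and leaves a positive system behind.

\begin{lemma}\label{lemma:extraction}
Let Assumption~\ref{ass:deterministic} hold and let $r$ be a positive system. There is a positive system $r'$ with $r_0'\le r_0$ and $\bbE r_0'\le\frac34\bbE r_0$, such that the image of the measure $(r_0-r_0')\,\bbP$ under $(\eta,S)$ is a mixture.
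\end{lemma}

\begin{proof}
\textbf{Step 1: polynomial arrays.} The functions
\[
b_{d,j}(t)=\binom dje^{-jt}(1-e^{-t})^{d-j},\qquad 0\le j\le d,
\]
are continuous on $K$. A combination of $b_{d,0},\dots,b_{d,d}$ with non-negative coefficients will be called a \emph{Bernstein polynomial} of degree $d$. Multiplying by $e^{-t}+(1-e^{-t})$ shows that it is also one of every higher degree.

Degrees $d_1,d_2,\dots$ will be chosen recursively. Let $L_n=\prod_{i\le n}\{0,\dots,d_i\}$, with $L_0$ a single point, and put
\[
\psi_{i,j}=\frac{b_{d_i,j}}{m_i(b_{d_i,j})},\qquad
\psi_a(x)=\prod_{i=1}^n\psi_{i,a_i}(x_i),\quad a\in L_n .
\]
Let $\cQ_n$ be the set of arrays $q=(q_a)_{a\in L_n}$ of non-negative, integrable, $\cG_n$-measurable variables. It is complete for the distance given by $\|q\|=\sum_a\bbE|q_a|$. Write $\langle q\rangle(x)=\sum_aq_a\psi_a(x)$, and define $T_n\colon\cQ_{n+1}\to\cQ_n$ by
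\[
(T_nq)_a=\gamma_n^{-1}\sum_{j}q_{a,j}\,\psi_{n+1,j}(S_{n+1}).
\]
By \eqref{eq:basic}, $T_n$ does not increase distances, and
\begin{equation}\label{eq:T}
\bbE[(T_nq)_a\mid\cG_{n+1}]=\sum_jq_{a,j},\qquad
\langle q\rangle(x,S_{n+1})=\gamma_n\langle T_nq\rangle(x).
\end{equation}
Comparing with \eqref{eq:system}, we see that almost surely
\begin{equation}\label{eq:preserve}
\langle q\rangle\le\tfrac34r_{n+1}\text{ on }K^{n+1}
\quad\Longrightarrow\quad
\langle T_nq\rangle\le\tfrac34r_n\text{ on }K^n .
\end{equation}

\smallskip\noindent\textbf{Step 2: adding one variable.} Let $\epsilon_n=2^{-n-3}\bbE r_0$. We construct the degrees and arrays $q^n\in\cQ_n$, starting from $q^0=r_0/2$, so that
\begin{equation}\label{eq:induction}
\langle q^n\rangle<\tfrac34r_n\text{ on }K^n\text{ a.s.},\qquad \|T_nq^{n+1}-q^n\|\le\epsilon_n .
\end{equation}

Suppose that $d_1,\dots,d_n$ and $q^n$ are given. Since $\cG_n=\sigma(S_{n+1})\vee\cG_{n+1}$, there are $\cG_{n+1}$-measurable random functions $v_a\colon K\to[0,\infty)$ with $v_a(S_{n+1})=\gamma_nq^n_a$ a.s. By \eqref{eq:basic}, $\bbE\sum_am_{n+1}(v_a)=\|q^n\|<\infty$. Consider the set
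\[
D=\Bigl\{(\omega,t)\colon\sum_av_a(t)\psi_a(x)\ge\tfrac34r_{n+1}(x,t)\text{ for some }x\in K^n\Bigr\}.
\]
The law of $(\omega,S_{n+1}(\omega))$ on $\cG_{n+1}\otimes\cB(K)$ is $\bbP(\dd\omega)\,g_n(t)\,m_{n+1}(\dd t)$. By the projection theorem, $D$ is measurable for its completion. By \eqref{eq:system} and the induction hypothesis, $D$ is null for this law. As $g_n>0$, it is also null for $\bbP\otimes m_{n+1}$.

Hence, for almost every $\omega$, Lemma~\ref{lemma:approx} applies with $F=\frac34r_{n+1}$. It yields Bernstein polynomials $(\tilde v_a)_{a\in L_n}$ with rational coefficients such that
\begin{equation}\label{eq:choice}
\sum_a\tilde v_a(t)\psi_a(x)<\tfrac34r_{n+1}(x,t)\text{ on }K^{n+1},\qquad
\sum_am_{n+1}(|\tilde v_a-v_a|)<\frac{\epsilon_n}2 .
\end{equation}
Enumerate the countably many such tuples of polynomials, and select the first one that satisfies \eqref{eq:choice}. Its index is $\cG_{n+1}$-measurable, again by the projection theorem.

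Now replace the selected tuple by zero when its index exceeds a constant $J$. The first inequality in \eqref{eq:choice} persists, because $r_{n+1}>0$. For $J$ large, dominated convergence gives $\bbE\sum_am_{n+1}(|\tilde v_a-v_a|)\le\epsilon_n$. Only finitely many polynomials now occur, so they have a common deterministic degree $d_{n+1}$. Define $q^{n+1}$ by $\tilde v_a=\sum_jq^{n+1}_{a,j}\psi_{n+1,j}$. Then $\langle q^{n+1}\rangle<\frac34r_{n+1}$, and by \eqref{eq:basic}
\[
\|T_nq^{n+1}-q^n\|=\sum_a\bbE\bigl[\gamma_n^{-1}|\tilde v_a-v_a|(S_{n+1})\bigr]\le\epsilon_n .
\]

\smallskip\noindent\textbf{Step 3: passage to the limit.} For fixed $n$, the arrays $T_n\cdots T_{l-1}q^l$, $l>n$, form a Cauchy sequence by \eqref{eq:induction}. Call the limit $\bar q^n$. Then
\[
\bar q^n=T_n\bar q^{n+1},\qquad
\bbE\bar q^0\ge\tfrac12\bbE r_0-\sum_{n\ge0}\epsilon_n=\tfrac14\bbE r_0 .
\]
The set $L_n$ is finite, so along a subsequence all entries converge almost surely. By \eqref{eq:preserve}, almost surely $\langle\bar q^n\rangle\le\frac34r_n$ at every point of $K^n$.

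Put $r_n'=r_n-\langle\bar q^n\rangle$. This function is at least $r_n/4$. It is l.s.c., because $\langle\bar q^n\rangle$ is finite and continuous. It satisfies \eqref{eq:system} by \eqref{eq:T}. So $r'$ is a positive system, with $r_0-r_0'=\bar q^0\ge0$ and $\bbE r_0'\le\frac34\bbE r_0$.

\smallskip\noindent\textbf{Step 4: the part removed is a mixture.} Define measures on $E\times L_n$ by
\[
\Pi_n(B\times\{a\})=\bbE[\bar q^n_a\,\ind_B(\eta)].
\]
They are consistent, by the first identity in \eqref{eq:T} and because $\eta$ is $\cG_{n+1}$-measurable. So they are the marginals of a finite measure on $E\times\prod_i\{0,\dots,d_i\}$.

Iterating \eqref{eq:system} for $(f_n)$ gives $f_n(S_1,\dots,S_n)=\gamma_0\cdots\gamma_{n-1}$. Iterating the second identity in \eqref{eq:T} then gives
\[
\bar q^0=\frac{\langle\bar q^n\rangle(S_1,\dots,S_n)}{f_n(S_1,\dots,S_n)} .
\]
The function $f_n$ is a strictly positive conditional density given $\cG_n$, with respect to $m^n$. Therefore, for bounded measurable $\Phi$,
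\[
\bbE\bigl[\bar q^0\,\ind_B(\eta)\,\Phi(S_1,\dots,S_n)\bigr]
=\sum_{a\in L_n}\Pi_n(B\times\{a\})\int\Phi\,\psi_a\,\dd m^n .
\]
Finally, each probability measure $\psi_{i,j}\,m_i$ has a density proportional to $e^{-us}(1-e^{-s})^{u'}$, with $u,u'\in\N$. By the beta integral its Laplace transform is $\prod_{l=0}^{u'}\frac{u+l}{u+l+\theta}$. So this density is $e_w$ with $w=(u,u+1,\dots,u+u')$, and we have obtained \eqref{eq:mixture}.
\end{proof}

We can now prove the main result.

\begin{theorem}[Realization theorem]\label{th:main}
For a step process $Y$ with values in a Polish space $O$, the following are equivalent.
\begin{enumerate}[(i)]
\item $Y$ is realizable.
\item The natural backward history of $Y$ is regular.
\item Some backward history of $Y$ is regular.
\end{enumerate}
If they hold and $O$ is countable, $Y$ has the law of a function of a non-explosive, time-homogeneous Markov chain on a countable state space.
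\end{theorem}

\begin{proof}
Proposition~\ref{prop:necessity} shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). By Lemma~\ref{lemma:mixture}, it suffices to show that the law of $(\eta,S)$ is a mixture.

Suppose first that Assumption~\ref{ass:deterministic} holds. Start from $r^{(0)}=(f_n)$ and apply Lemma~\ref{lemma:extraction} repeatedly. We obtain positive systems $r^{(l)}$ such that $r_0^{(l)}$ decreases and $\bbE r_0^{(l)}\le(3/4)^l$. Hence $\sum_l\bigl(r_0^{(l)}-r_0^{(l+1)}\bigr)=1$ a.s. The law of $(\eta,S)$ is then a countable sum of mixtures.

In general, for $k\in\N^{\N}$ let $B_{k,n}$ be the event that (C3) holds at level $n$ with exponents $k_i$. It belongs to $\cG_n$ by the projection theorem. By (C2), these events decrease in $n$, up to null sets. So $B_k=\bigcap_nB_{k,n}$ belongs to every $\cG_n$. It contains $\{\kappa_i\le k_i\text{ for all }i\}$ up to a null set, whence $\sup_k\bbP(B_k)=1$.

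Thus almost all of the sample space splits into countably many events of $\bigcap_n\cG_n$, each contained in some $B_k$. After conditioning on one of these events, the $p_n$ are still conditional densities and Assumption~\ref{ass:deterministic} holds. Each conditional law of $(\eta,S)$ is therefore a mixture, and so is the law itself.
\end{proof}

If exact realization is weakened to approximation in total variation, on the whole time axis, only the existence of densities is needed.

\begin{proposition}\label{prop:closure}
The law of a step process is a total variation limit of realizable laws if and only if each $S_i$ has a conditional density given $\eta$ and $(S_j)_{j\ne i}$.
\end{proposition}

\begin{proof}
Let $P$ be the law of $(\eta,S)$. If the law of $Y$ is such a limit, there are mixtures $P_l$ with $\|P_l-P\|_{TV}\to0$. Fix $i$, and let $Q$ be the marginal of $\sum_l2^{-l}P_l$ on the coordinates other than $s_i$. Every $P_l$ is absolutely continuous with respect to $\dd s_i\otimes Q$. Hence so is $P$, and the conditional density exists.

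For the converse we use the Sz\'asz--Durrmeyer kernel
\[
U_l(s,s')=l\,e^{-l(s+s')}\sum_{j\ge0}\frac{(l^2ss')^j}{(j!)^2},\qquad l\in\N .
\]
It draws a Poisson variable $j$ of mean $ls$, and returns a sum of $j+1$ exponential variables of rate $l$. The kernel is symmetric, and $U_l(s,\cdot)$ concentrates at $s$ as $l\to\infty$. So $gU_l\to g$ pointwise for every continuous probability density $g$ with compact support. By Scheff\'e's lemma and approximation, $gU_l\to g$ in $L^1$ for every probability density $g$.

Fix $\epsilon\in(0,1)$. By dominated convergence, we can choose $l_i$ so that applying $U_{l_i}$ to the $i$-th coordinate moves $P$ by at most $2^{-i}\epsilon$. Apply these kernels independently to all coordinates. The result $P'$ is a mixture. Markov kernels contract total variation, so the marginals of $P$ and $P'$ on $(\eta,S_1,\dots,S_n)$ are within $\epsilon$ for every $n$. Hence $\|P'-P\|_{TV}\le\epsilon$.

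The event $\{\sum_is_i=\infty\}$ has $P'$-probability at least $1-\epsilon$. By Kolmogorov's zero-one law, restricting $P'$ to it amounts to restricting $\Pi$ in \eqref{eq:mixture}. So $P'$ conditioned on this event is a mixture within $3\epsilon$ of $P$. The construction in Lemma~\ref{lemma:mixture} turns it into a realizable process, whose law is within $3\epsilon$ of that of $Y$.
\end{proof}

The next two examples show that both conditions linking different values of $n$ are needed. In each of them $Y$ is a counting process, and the law of $S$ has a bounded density with respect to the law $P_0$ of independent standard exponential variables. We use the natural backward history.

\begin{example}[The exponents cannot depend on $n$]\label{ex:exponents}
Take a density proportional to
\[
\prod_{j\ge2}\max\bigl\{(s_1\wedge1)^j,\ (2^j|s_j-1|)\wedge1\bigr\}.
\]
Almost surely only finitely many $j$ satisfy $|S_j-1|<2^{-j}$. So the $p_n$ have continuous versions. These satisfy (C1) and (C2), and also (C3) if $\kappa_1$ may depend on $n$. However, $p_n(s_1,1,\dots,1)=O(s_1^n)$ as $s_1\to0$, for each $n\ge2$. Any l.s.c.\ version lies below the continuous one. Hence no single $\kappa_1$ works, and $Y$ is not realizable.
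\end{example}

\begin{example}[Consistency cannot be dropped]\label{ex:consistency}
Let $(x_j)_{j\ge2}$ enumerate the positive rationals. Take a density proportional to $2-\ind_H$, where
\[
H=\bigcup_{j,l\ge2}\bigl\{s\colon|s_1-x_j|\le4^{-j-l},\ |s_j-x_l|\le4^{-j-l}\bigr\},\qquad P_0(H)<1 .
\]
Then $p_n(s)=C_n\,\bigl(2-\ind_H(s,S_{n+1},\dots)\bigr)\,e^{-s_1-\dots-s_n}$ for almost every $s$, with a random constant $C_n$.

For fixed $j$, closing the union over $l$ adds only points with $s_1=x_j$. Also, almost surely only finitely many pairs $(j,l)$ satisfy $|S_j-x_l|\le4^{-j-l}$. So the section of $H$ in the first $n$ coordinates differs from its closure by a null set. Hence there are versions that satisfy (C1) and (C3), with $\kappa_i=2$.

Suppose that some versions satisfy (C1) and (C2). For $n\ge2$, every neighbourhood of $(x_n,S_2,\dots,S_n)$ meets the section of $H$ in positive measure. By (C1),
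\[
p_n(x_n,S_2,\dots,S_n)\le C_n\,e^{-x_n-S_2-\dots-S_n}.
\]
The constants in (C2) are fixed by the almost everywhere formulas for the densities. So (C2) gives $p_1(x_n)\le C_1e^{-x_n}$ for all $n\ge2$. By (C1), $p_1(s)\le C_1e^{-s}$ everywhere. This forces $P_0(H)=1$, a contradiction. So $Y$ is not realizable.
\end{example}

\section{Hawkes and Cox processes as noise-free observations}\label{sec:applications}

In this Section $Y$ is a counting process with infinitely many jumps. Thus $O=\N_0$, the sequence $\eta$ is deterministic, and $Y$ is realizable if and only if it is a function of a countable non-explosive chain. For a sequence $(s_i)$ we write $t_j=s_1+\dots+s_j$.

\subsection{Hawkes processes}
Let $\alpha>0$, and let $\varphi\colon(0,\infty)\to[0,\infty]$ have finite integral $\|\varphi\|_1$. The linear Hawkes process with empty past is the counting process with intensity
\[
\alpha+\sum_{i\ge1\colon\tau_i<t}\varphi(t-\tau_i).
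\]
In its cluster description \cite{hawkesoakes}, immigrants arrive at rate $\alpha$, and each point has children at rate $\varphi$, as a function of its age. The process does not explode, because $\int e^{-\theta t}\varphi(t)\,\dd t<1$ for large $\theta$.

\begin{theorem}\label{th:hawkes}
This Hawkes process is realizable if and only if $\varphi$ coincides almost everywhere with an l.s.c.\ function.
\end{theorem}

\begin{proof}
The density of $S_2$ is $(\alpha+\varphi(t))\exp(-\alpha t-\int_0^t\varphi)$. If $Y$ is realizable, Lemma~\ref{lemma:mixture} shows that this density is almost everywhere a countable convex combination of the $e_w$, which is l.s.c. The exponential factor is positive and continuous, so $\varphi$ has an l.s.c.\ version.

Conversely, let $\varphi$ be l.s.c. For $s\in(0,\infty)^{\N}$ and $n\in\N$ put
\[
\ell_j^n=\alpha+\sum_{n\le i<j}\varphi(t_j-t_i),\qquad \ell_j=\ell_j^1,\qquad
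F_n(s)=e^{-\alpha t_n}\prod_{j\ge1}\frac{\ell_j}{\ell_j^n}.
\]
The numbers $\ell_j^n$ depend only on $s_{n+1},s_{n+2},\dots$, and they are almost surely finite under all the laws considered below. Let $Q$ be the law of $(S_2,S_3,\dots)$. We claim that the law of $S$ is
\begin{equation}\label{eq:hawkeslaw}
\alpha^ne^{-(n-1)\|\varphi\|_1}F_n(s)\,\dd s_1\cdots\dd s_n\ Q(\dd s_{n+1}\,\dd s_{n+2}\cdots).
\end{equation}

Let $Q'$ be the law of $(S_{n+1},S_{n+2},\dots)$ given $(S_1,\dots,S_n)=(s_1,\dots,s_n)$. The intensity under $Q'$ exceeds the one under $Q$ by the deterministic integrable function $\chi(t)=\sum_{1\le i<n}\varphi(t+t_n-t_i)$. The likelihood ratio of the first $m$ coordinates is therefore
\[
\exp\Bigl(-\int_0^{t_{n+m}-t_n}\chi\Bigr)\prod_{n<j\le n+m}\frac{\ell_j}{\ell_j^n}.
\]
It converges in $(0,\infty]$ as $m\to\infty$, since each $\ell_j/\ell_j^n$ is at least one. By compensation, the $Q'$-expectation of $\sum_{j>n}(1-\ell_j^n/\ell_j)$ equals $\int_0^\infty\chi<\infty$. So the limit is finite $Q'$-a.s. The singular part of $Q'$ with respect to $Q$ is carried by the set where the limit is infinite, and the limit is the density of the absolutely continuous part \cite[Section~4.3.3]{durrett}. Hence $Q'\ll Q$, with this density. Multiplying it by the density of $(S_1,\dots,S_n)$, which is
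\[
\exp\Bigl(-\alpha t_n-\sum_{1\le i<n}\int_0^{t_n-t_i}\varphi\Bigr)\prod_{j\le n}\ell_j,
\]
gives \eqref{eq:hawkeslaw}.

So we may take $p_n$ proportional to $F_n(\,\cdot\,,S_{n+1},S_{n+2},\dots)$. Each factor $\ell_j/\ell_j^n$ is at least one and is l.s.c.\ in $(s_1,\dots,s_n)$. This gives (C1) and, by Remark~\ref{rem:conditions}, (C3). Finally,
\[
F_{n+1}(s)=F_n(s)\,e^{-\alpha s_{n+1}}\prod_j\frac{\ell_j^n}{\ell_j^{n+1}} .
\]
The last product is at least one and does not involve $s_1,\dots,s_n$. It is finite at $s=S$, because $F_{n+1}(S)<\infty$ a.s. This is (C2), and Theorem~\ref{th:main} applies.
\end{proof}

\begin{rem}
If $\|\varphi\|_1>0$, the rates of the chain are necessarily unbounded. Indeed, a bound on the rates also bounds the intensity of $Y$ in its own filtration \cite[Lemma~2.1]{calvia}, and the Hawkes intensity is unbounded.
\end{rem}

The chain of Lemma~\ref{lemma:mixture} never returns to a state it has left. Under a stability condition it can be replaced by a recurrent one. For this we observe $Y$ modulo $2$, which has the same jump times as $Y$.

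\begin{proposition}\label{prop:recurrent}
Let $\varphi$ be l.s.c., with $\|\varphi\|_1<1$ and $\int t\varphi(t)\,\dd t<\infty$. Then $Y\bmod2$ has the law of a function of an irreducible, positive recurrent Markov chain on a countable set, with a suitable initial law.
\end{proposition}

\begin{proof}
Call a point \emph{terminal} if no point up to and including it has a child after it. The terminal points cut the process into independent, identically distributed cycles of finite mean duration \cite[Theorem~3.3, with $A=0$]{graham}. Retain each terminal point independently with probability $1/2$. The retained points cut the process into independent, identically distributed blocks, again of finite mean duration.

The probability that a block has $n$ points, with gaps in $\dd s_1\cdots\dd s_n$, has density
\begin{equation}\label{eq:block}
e^{-\alpha t_n-n\|\varphi\|_1}\sum_a2^{-c(a)}
\prod_{j\colon a(j)=0}\alpha\prod_{j\colon a(j)>0}\varphi(t_j-t_{a(j)}).
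\end{equation}
Here $a(j)\in\{0,\dots,j-1\}$ is the parent of point $j$, with $0$ for an immigrant, and $c(a)$ is the number of terminal points, which depends on $a$ only. The function \eqref{eq:block} is l.s.c. The term $a\equiv0$ bounds it below by a positive multiple of $e^{-\alpha t_n}$.

Consider the counting process stopped at the end of the first block. On $\{N=n\}$ its sojourn times have a density proportional to \eqref{eq:block}, and the later $S_i$ are independent standard exponential variables. Freezing coordinates and normalizing gives densities that satisfy (C1)--(C3). By Theorem~\ref{th:main}, the stopped process is realized by the countable chain of Lemma~\ref{lemma:mixture}, which is absorbed exactly at the last observed jump.

Redirect each jump into an absorbing state to a fresh draw from the initial law. Add a coordinate in $\{0,1\}$ that starts at $0$ and flips at each observed jump. This coordinate has the law of $Y\bmod2$. At the starts of the blocks it forms an irreducible two-state chain, since a block has one point with positive probability. So the new chain is irreducible on the states it can reach. Each state from which a block can start recurs after a number of blocks with finite mean. By Wald's identity its mean return time is finite.
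\end{proof}

\subsection{Cox processes}

\begin{theorem}\label{th:cox}
Let $(\zeta_t)_{t\in\R}$ be a stationary process with continuous, strictly positive paths, such that
\[
\bbE\sup_{0\le t\le1}\bigl(\zeta_t+|\log\zeta_t|\bigr)<\infty .
\]
Given $\zeta$, let $Y$ be a Poisson process on $[0,\infty)$ with intensity $\zeta$. Then $Y$ is realizable.
\end{theorem}

\begin{proof}
By the ergodic theorem $\int_0^\infty\zeta_t\,\dd t=\infty$, so $N=\infty$. Let $\zeta^n=\zeta_{\tau_n+\cdot}$, and let $\cG_n=\sigma(\zeta^n,S_{n+1},S_{n+2},\dots)$. Given $S_{n+1}$, each of $\zeta^n$ and $\zeta^{n+1}$ determines the other. So $(\cG_n)$ is a backward history.

Let $P_\zeta$ be the law of $\zeta$, and let $Q_g$ be the law of the gaps of a Poisson process with intensity $g$ on $[0,\infty)$. Given $\zeta$, the density of $(S_1,\dots,S_n)$ is $\prod_{j\le n}\zeta_{t_j}\exp(-\int_0^{t_n}\zeta)$. Shift by $t_n$ and use stationarity. The joint law of $(S_1,\dots,S_n)$, $\zeta^n$ and $(S_j)_{j>n}$ is then
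\[
F_n(s,g)\,\dd s\ g(0)\,P_\zeta(\dd g)\,Q_g(\dd z),\qquad
F_n(s,g)=\exp\Bigl(-\int_{-t_n}^0g\Bigr)\prod_{1\le j<n}g(t_j-t_n).
\]
So we may take $p_n$ proportional to $F_n(\cdot,\zeta^n)$. It is continuous, and (C1) and (C2) hold.

Let $M=1+\lim_{t\to\infty}t^{-1}\int_{-t}^0\zeta$, which is finite by the ergodic theorem. By the Borel--Cantelli lemma, $\log\zeta_{-t}=o(t)$. Hence, for each $n$, there are random $c,C\in(0,\infty)$ such that
\[
\zeta^n_{-t}\ge c\,e^{-t},\qquad \int_{-t}^0\zeta^n\le C+Mt,\qquad t\ge0 .
\]
Since $\sum_{1\le j<n}(t_n-t_j)=\sum_i(i-1)s_i$, the density $p_n$ is at least a positive multiple of $\prod_ie^{-(M+i-1)s_i}$. This gives (C3) with $\kappa_i=\lceil M\rceil+i$, and Theorem~\ref{th:main} applies.
\end{proof}

By Fernique's theorem, this covers $\zeta=e^G$ for every stationary Gaussian process $G$ with continuous paths. Our last example shows that realizability is not decided by finitely many jumps, and that a stationary observation may require a non-stationary hidden process.

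\begin{example}\label{ex:periodic}
Let $Y$ be a Poisson process with intensity $2+\cos2\pi t$. The density of $(S_1,\dots,S_n)$ is continuous and at least $e^{-3t_n}$. So, by Theorem~\ref{th:main}, $Y$ stopped at $\tau_n$ is realizable for every $n$. However, the law of large numbers gives $n^{-1}\sum_{j=1}^ne^{2\pi\ii\tau_j}\to1/4$, that is,
\[
e^{-2\pi\ii S_1}=4\lim_{n\to\infty}\frac1n\sum_{j=1}^ne^{2\pi\ii(S_2+\dots+S_j)}\quad\text{a.s.}
\]
Under a mixture, $S_1$ has a conditional density given the other sojourn times, so this identity has probability zero. Hence the law of $Y$ is singular to every realizable law.

Now shift the intensity by a uniform random phase. By Theorem~\ref{th:cox}, the resulting counting process is realizable. Add an independent fair bit and reduce modulo $2$. This gives a stationary realizable process $\tilde Y$, which is not a function of any \emph{stationary} non-explosive pure jump Markov process.

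Indeed, suppose that $\tilde Y=h(X)$ with $X$ stationary. The variable $\Theta=4\lim_nn^{-1}\sum_{j=1}^ne^{2\pi\ii\tau_j}$, taken to be zero where it is undefined, has modulus one a.s. Put $u(x)=\bbE_x\Theta$. The Markov property gives
\[
\bbE[\Theta\mid X_s,\ s\le t]=e^{2\pi\ii t}u(X_t).
\]
The $L^2$ norm of this martingale is constant by stationarity, and it tends to one. So $\Theta=e^{2\pi\ii t}u(X_t)$ a.s., for every $t$. Then $u(X_{1/2})=-u(X_0)\ne0$ a.s., which contradicts $\bbP(X_{1/2}=X_0)>0$.
\end{example}

\begin{rem}
We do not have a characterization of the functions of stationary pure jump Markov processes with unbounded rates. Nor do we treat the realization problem for the controlled model of \cite{calvia}.
\end{rem}

\appendix

\section{Polynomial approximation under a semicontinuous constraint}\label{app}

The following Lemma was used in Step~2 of the proof of Lemma~\ref{lemma:extraction}. Recall that $K=[0,\infty]$, and that our Bernstein polynomials have non-negative coefficients.

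\begin{lemma}\label{lemma:approx}
Let $C$ be a compact metric space, $m$ a probability measure on $K$, and $F\colon C\times K\to(0,\infty]$ an l.s.c.\ function. Let $L$ be a finite set. For $a\in L$, let $\psi_a\ge0$ be continuous on $C$, and let $v_a\ge0$ belong to $L^1(m)$. Suppose that, for $m$-almost every $t$,
\[
\sum_av_a(t)\psi_a(x)<F(x,t)\qquad\text{for all }x\in C .
\]
Then, for every $\epsilon>0$, there are Bernstein polynomials $\tilde v_a$ with rational coefficients such that
\[
\sum_a\tilde v_a(t)\psi_a(x)<F(x,t)\quad\text{on }C\times K,\qquad
\sum_am(|\tilde v_a-v_a|)<\epsilon .
\]
\end{lemma}

\begin{proof}
Write $|z|=\sum_a|z_a|$ for $z\in\R^L$, and let
\[
V=\Bigl\{(t,z)\in K\times[0,\infty)^L\colon\ \min_{x\in C}\Bigl[F(x,t)-\sum_az_a\psi_a(x)\Bigr]>0\Bigr\}.
\]
Since $C$ is compact, the minimum is attained and is l.s.c.\ in $(t,z)$. So $V$ is relatively open. It contains $K\times\{0\}$, and it is preserved when $z$ is multiplied by a number in $[0,1]$.

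By Lusin's theorem there is a compact set $D\subset K$ on which $v=(v_a)$ is continuous and has its graph in $V$, and such that $\int_{K\setminus D}|v|\,\dd m<\epsilon/3$. By Tietze's theorem, $v|_D$ extends to a continuous map $u\colon K\to[0,\infty)^L$. The set $\{t\colon(t,u(t))\in V\}$ is open and contains $D$. By outer regularity it contains an open set $U\supset D$ with $\int_{U\setminus D}|u|\,\dd m<\epsilon/3$.

Take a continuous $\chi\colon K\to[0,1]$ that equals one on $D$ and vanishes outside $U$. The graph of $\chi u$ is a compact subset of $V$, and $m(|\chi u-v|)<2\epsilon/3$. By compactness, every non-negative map that is uniformly close enough to $\chi u$ also has its graph in $V$.

The map $t\mapsto e^{-t}$ is a homeomorphism from $K$ onto $[0,1]$. By Bernstein's theorem, each component of $\chi u$ is therefore a uniform limit of Bernstein polynomials, and their coefficients can be taken rational. A close enough approximation has both required properties.
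\end{proof}

\end{document}
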